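# Strategy-Proof Intersection Control Without Payments: A Dichotomy for Convex Doubling Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study payment-free control of a single intersection resource shared by $n$ strategic vehicles (agents). Each agent has private desired and earliest passing times, and all agents report before the schedule is drawn. Deviations from the desired time are penalized by a common, known, symmetric convex cost that satisfies a doubling condition. We ask when a mechanism that is strategy-proof in expectation can stay within a constant factor of the optimal social cost, up to the cost of one headway per agent. When earliest times impose no restriction, this is possible if and only if no large-scale limit of the cost is quadratic. In particular, it is possible for $|z|^p$ with any $p\ge1$ other than $p=2$. Our mechanism meets the cost bound in every realization. When agents can advance only by a publicly bounded amount, a constant factor is attainable for every cost in the class. When earliest times are arbitrary, every such cost forces a loss polynomial in $n$.

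## I. INTRODUCTION

In the reservation protocol of [1], connected vehicles request passing times from an intersection manager, who handles the requests on a First-Come-First-Serve (FCFS) basis. Handling several requests together can improve the schedule, but the manager must then elicit private information, for example through the auctions of [2]. Sayin, Lin, Shiraishi, and Başar [3] have sought to do this without payments. In their model, each agent has an earliest and a desired passing time and a convex cost of deviation. For two agents, they analyze the equilibria of the FCFS game and propose a mechanism that plays the socially best one. Larger numbers of agents are left open.

Related models have been studied in transportation and in economics. For a bottleneck with a continuum of vehicles, [4] obtains approximate strategy-proofness with tolls, and shows that the same assignment remains manipulable without them. Reference [5] studies rules that minimize the total distance between targets and assigned slots. Reference [6] identifies strategy-proof rules for agents who want service as soon as possible after their arrival. For metric matching with arbitrary item locations, random serial dictatorship has ratio $O(n)$ [7], and every truthful-in-expectation mechanism based on reported rankings has ratio $2^{\Omega(\sqrt{\log n})}$ [8]. None of these works gives a payment-free strategy-proof mechanism for the problem of [3] with a guarantee independent of $n$.

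We determine when such a mechanism exists, measuring efficiency by an approximation ratio as in [9]. The difficulty is as follows. If an agent's expected cost is to stay small along a long stream of traffic, then his/her expected *marginal* cost must be close to zero on average. For a quadratic cost, this means that the expected displacement is close to zero. Relieving congestion, however, requires a net displacement of the stream. For other costs, a skewed lottery can have zero expected marginal cost and a nonzero mean. We show that such lotteries can be given to all agents at once, with exact incentives, even when there is no spare capacity.

Throughout, the cost is known, even, convex, and doubling, and strategy-proofness is in expectation. Ratios are taken against the optimum plus the cost of one headway per agent. Under these conventions we prove the following.

- If earliest times impose no restriction, a constant ratio is attainable exactly when no large-scale limit of the cost is quadratic. The mechanism that attains it is our main contribution.
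- In the same setting, for $|z|^p$ with $p>1$, a constant ratio requires both randomization and knowledge of the cost.
- Private earliest times permit a constant ratio for every cost in the class if the possible advance is publicly bounded. If they are arbitrary, they force a polynomial ratio for every such cost.

Lotteries have been studied as a screening device in single-agent delegation, where quadratic losses and a regularity condition make deterministic mechanisms optimal [10]. Our proofs also use three familiar ideas: certifying truthfulness by supporting a value function [11], calibrating noise to a smooth envelope of a local quantity [12], and deterring lies by probabilistic verification [13].

Section II describes the model. Section III identifies the scenarios in which no constant ratio exists, and Section IV constructs mechanisms for the others. Section V concludes, and the appendices contain the technical proofs.

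## II. PROBLEM FORMULATION

There are $n$ agents and one intersection resource. We take the time needed to pass through the intersection, the *headway*, as the unit. A *schedule* is a vector $t\in\mathbb R^n$ with $|t_i-t_j|\ge1$ for $i\ne j$. Times are real numbers here, whereas [3] uses a finite grid.

Agent-$i$ privately knows a desired time $d_i\in\mathbb R$ and an earliest time $e_i\le d_i$. His/her cost is $c(t_i-d_i)$ if $t_i\ge e_i$. Following the regulation in [3] that an allocated time must be honored, the cost is $+\infty$ if $t_i<e_i$. We consider three domains of types:

- *free advance:* $e_i=-\infty$, so that only $d_i$ is reported;
- *bounded advance:* $d_i-a\le e_i\le d_i$ for a public constant $a\ge0$;
- *arbitrary advance:* any $e_i\le d_i$.

We call $c$ *admissible* if it is even and convex, $c(0)=0$, $c(1)=1$, and there is a constant $K$ with $c(2z)\le Kc(z)$ for all $z\ge1$. Let $q=\log_2K$ and let $c'$ be the right derivative. Convexity gives $c(bz)\le b\,c(z)$ for $0\le b\le1$, and doubling gives
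$$
c(bz)\le Kb^qc(z),\qquad 0\le c'(z)\le Kc(z)/z\qquad(b,z\ge1).\tag{1}
$$

A *mechanism* maps report profiles measurably to lotteries over schedules. It is *strategy-proof* if truthful reporting minimizes each agent's expected cost, whatever the others report. Let $\mathrm{OPT}$ be the least total cost of a schedule. A mechanism has *ratio* $\rho$ if its expected total cost at every truthful profile is at most
$$
\rho\,(\mathrm{OPT}+n).\tag{2}
$$
The term $n=n\,c(1)$ is the cost of moving every agent by one headway. A *constant ratio* is one value of $\rho$ that is attained for all $n$.

The answer depends on the rescaled costs
$$
c_\lambda(z)=c(\lambda z)/c(\lambda),\qquad\lambda\ge1.
$$
These are admissible with the same $K$. The admissible functions with a given $K$ are convex and locally uniformly bounded, and they form a compact set under locally uniform convergence. Let $\mathcal L(c)$ be the set of limits of $c_{\lambda_k}$ along sequences $\lambda_k\to\infty$. We call its elements the *large-scale limits* of $c$. For example, $\mathcal L(|z|^p)=\{|z|^p\}$.

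## III. IMPOSSIBILITY SCENARIOS IN A STRATEGIC ENVIRONMENT

The first obstruction is the conflict between incentives and net displacement described above.

**Proposition 1.** *Consider free advance.*

*(i) If $c$ is admissible and $z^2\in\mathcal L(c)$, no strategy-proof mechanism has a constant ratio.*

*(ii) If $c(z)=|z|^p$ with $p>1$, no mechanism that is strategy-proof for all admissible costs simultaneously has a constant ratio for $c$. This covers deterministic strategy-proof mechanisms and report-independent lotteries over them.*

*Proof.* See Appendix A. $\square$

The second obstruction comes from the earliest times. Congestion may be relieved only by asking a few flexible agents to advance a long way. These agents can pretend to be inflexible, so the many inflexible agents must be made at least as badly off.

**Proposition 2.** *Let $c$ be admissible. With arbitrary advance, every strategy-proof mechanism has ratio $\Omega(n^{1/(2q+1)})$, where the implied constant depends only on $K$.*

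*Proof.* See Appendix B. $\square$

## IV. STRATEGY-PROOF INTERSECTION MECHANISM

We first consider free advance. The mechanism measures the local congestion and promises each agent an expected cost, as a function of his/her desired time, computed from the other reports. It then builds compatible lotteries that keep all the promises exactly. It has one parameter $\gamma\in(0,1/16]$, which will be chosen small in terms of $c$.

Given reports $d$, order the agents by desired time, breaking ties by index. Let $x$ be the schedule in this order that minimizes $\sum_i(x_i-d_i)^2$, and put $\delta_i=x_i-d_i$. Define
$$
R(y;d)=\max\Big\{0,\ \max_i\big(|\delta_i|-\gamma^2|y-d_i|\big)\Big\},\qquad
H(y;d)=\frac{R(y;d)}{\gamma}+\frac1{\gamma^2},\tag{3}
$$
with $R=0$ for an empty profile. The function $H$ will be the approximate radius of the lotteries near time $y$. We write $d_{-i}$ for the profile without agent-$i$.

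**Lemma 1.** *(i) $H(\cdot\,;d)$ is $\gamma$-Lipschitz, and $|\delta_i|+1\le\gamma H(d_i;d)$.*

*(ii) $|H(y;d)-H(y;d_{-i})|\le\gamma H(y;d)$ for all $y$ and $i$.*

*(iii) For every even convex $\Phi$ with $\Phi(0)=0$ and every schedule $t$,*
$$
\sum_i\Phi\big(R(d_i;d)/4\big)\le(1+4\gamma^{-2})\sum_i\Phi(t_i-d_i).
$$

*Proof.* See Appendix C. $\square$

Next we define the promises. Let $H_i=H(\cdot\,;d_{-i})$ and
$$
D_i(y)=\min_{w\in\mathbb R}\Big\{H_i(w)+\gamma\frac{(y-w)^2}{H_i(w)}\Big\}.\tag{4}
$$
If $|y-w|>H_i(w)$, the expression exceeds $H_i(w)+\gamma|y-w|\ge H_i(y)$, and $H_i(y)$ is its value at $w=y$. Hence the minimum is attained in the compact set $\{w:|y-w|\le H_i(w)\}$. For the least minimizer $w$, put $\beta_i(y)=2\gamma(y-w)/H_i(w)$. Then
$$
\frac{H_i(y)}{1+\gamma}\le H_i(w)\le D_i(y)\le H_i(y),\qquad|\beta_i(y)|\le2\gamma.\tag{5}
$$
Let $F(D)=D^{-1}\int_0^Dc(z)\,dz$, the expected cost of a deviation uniform on $[-D,D]$. The cost promised to agent-$i$ with desired time $y$ is $F(D_i(y))$.

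**Lemma 2.** *Let $c$ be admissible and $\gamma$ sufficiently small. Suppose that at every profile and for every agent-$i$, with $D=D_i(d_i)$ and $\beta=\beta_i(d_i)$, the time $t_i$ is bounded, has density at least $1/(4D)$ on $[d_i-D/2,d_i+D/2]$, and satisfies*
$$
\mathbb E\,c(t_i-d_i)=F(D),\qquad\mathbb E\,c'(t_i-d_i)=-\beta F'(D).\tag{6}
$$
*Then the mechanism is strategy-proof under free advance.*

*Proof.* See Appendix D. $\square$

Lemma 2 requires no continuity or monotonicity in the reports. It leaves two equations per agent. In saturated traffic, any probability added to one agent at some time must be removed from another agent at that time. We therefore look for an exchange that moves the two expectations in (6) freely for one agent and leaves them unchanged for a partner. The next two lemmas show that only quadratic costs prevent this.

**Lemma 3.** *Let $g$ be admissible and different from $z^2$. There is $\tau>0$ such that*
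$$
1,\quad g(z),\quad g'(z),\quad g(z-\tau),\quad g'(z-\tau)
$$
*are linearly independent as locally integrable functions.*

*Proof.* See Appendix E. $\square$

For $g(z)=z^2$, these five functions span only three dimensions. Write $v_\lambda=(c_\lambda,c_\lambda')$.

**Lemma 4.** *Let $c$ be admissible with $z^2\notin\mathcal L(c)$. There are constants $\lambda_0,\Lambda$ and a finite set $T\subset(0,1/4]$ with the following property. For each $\lambda\ge\lambda_0$, there are $\tau(\lambda)\in T$ and functions $\psi_{\lambda,\alpha}$, depending linearly on $\alpha\in\mathbb R^2$, that are supported in $[-1/4,1/4]$, are $\Lambda|\alpha|$-Lipschitz, and satisfy*
$$
\int\psi_{\lambda,\alpha}=0,\qquad
\int\psi_{\lambda,\alpha}(z)\,v_\lambda(z)\,dz=\alpha,\qquad
\int\psi_{\lambda,\alpha}(z)\,v_\lambda(z-\tau(\lambda))\,dz=0.\tag{7}
$$

*Proof.* See Appendix F. $\square$

Assume now that $z^2\notin\mathcal L(c)$ and $\gamma^{-2}\ge\lambda_0$, and write $H=H(\cdot\,;d)$. The mechanism has four steps.

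1. **Reference slots.** Give agent-$i$ the integer $s_i=\lceil x_i\rceil$. These integers are distinct, and we call them *occupied*.

2. **Spreading.** For $s\in\mathbb Z$, let $r_s=\lfloor H(s)\rfloor$. For $k\ne s$, put
$$
P(s,k)=\frac{\mathbf 1\{|s-k|\le\min(r_s,r_k)\}}{2\max(r_s,r_k)+1},
$$
and choose $P(s,s)$ so that row $s$ sums to one. Then $P(s,s)\ge1/(2r_s+1)$. This Metropolis-type matrix is symmetric, so its columns also sum to one.

3. **Exchanges.** For each occupied $s$, let $\lambda=H(s)$ and define the partner slot $\pi(s)=\lceil s+\tau(\lambda)\lambda\rceil$. For a vector $\alpha_s\in\mathbb R^2$ to be chosen, put
$$
\xi_s(k)=\int_{(k-s-1/2)/\lambda}^{(k-s+1/2)/\lambda}\psi_{\lambda,\alpha_s}(z)\,dz.
$$
Put $\xi_s=0$ for unoccupied $s$. For every $s\in\mathbb Z$, define
$$
p_s=P(s,\cdot)+\xi_s-\sum_{s':\,\pi(s')=s}\xi_{s'}.\tag{8}
$$

4. **Sampling.** Draw distinct integers $k_1,\dots,k_n$ such that $k_i$ has law $p_{s_i}$. Independently draw one $U$ uniformly from $[-1/2,1/2]$, and allocate $t_i=k_i+U$.

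**Lemma 5.** *Let $c$ be admissible with $z^2\notin\mathcal L(c)$, and let $\gamma$ be sufficiently small. The vectors $\alpha_s$ can be chosen, by solving one $2\times2$ linear system per agent, so that Step 4 is possible and the hypotheses of Lemma 2 hold. Moreover, $|t_i-d_i|\le2H(d_i)$ in every realization.*

*Proof.* See Appendix G. $\square$

Let $\mathrm{OPT}_\infty$ be the least value of $\max_i|t_i-d_i|$ over all schedules. Lemmas 1–5 and Proposition 1 give the main result.

**Theorem 1.** *Let $c$ be admissible and consider free advance. A strategy-proof mechanism with a constant ratio exists if and only if $z^2\notin\mathcal L(c)$. In that case, the mechanism above is strategy-proof for a suitable $\gamma$, and every schedule it produces satisfies*
$$
\sum_ic(t_i-d_i)\le C(\mathrm{OPT}+n),\qquad\max_i|t_i-d_i|\le C(\mathrm{OPT}_\infty+1),\tag{9}
$$
*where $C$ depends only on $c$.*

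*Proof.* Necessity is Proposition 1(i). For sufficiency, fix $\gamma$ small enough for Lemmas 2 and 5, which together give strategy-proofness. By Lemma 5 and (3),
$$
|t_i-d_i|\le10\gamma^{-2}\max\{R(d_i;d)/4,\,1\}.
$$
By (1), $c(t_i-d_i)$ is therefore at most a constant times $c(R(d_i;d)/4)+1$. Lemma 1(iii) with $\Phi=c$ gives the first bound. With $\Phi(z)=\max\{|z|-\mathrm{OPT}_\infty,0\}$, it gives $R(d_i;d)\le4\,\mathrm{OPT}_\infty$, and hence the second. $\square$

**Corollary 1.** *With free advance and $c(z)=|z|^p$, $p\ge1$, a strategy-proof mechanism with a constant ratio exists if and only if $p\ne2$.*

*Proof.* The only large-scale limit of $|z|^p$ is $|z|^p$. $\square$

**Remark 1.** *The behavior of $c$ near zero is irrelevant. With free advance, a constant ratio is attainable for $(z^2+z^4)/2$ and for a quadratic cost that is continued linearly beyond a threshold. It is not attainable for $(|z|+z^2)/2$.*

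Finally, bounded advance admits a simpler mechanism. After a uniform postponement all agents are late, and the obligation to honor an allocated time lets the manager verify earliest times.

**Proposition 3.** *Let $c$ be admissible and let the advance be bounded by $a$. There is a strategy-proof mechanism whose total cost at every truthful profile, in every realization, is at most $C(\mathrm{OPT}+n\,c(a+1))$, where $C$ depends only on $K$.*

*Proof.* See Appendix H. $\square$

Table I collects the results.

**TABLE I.** Best ratio, in the sense of (2), of a strategy-proof mechanism for an admissible cost.

| Domain | $z^2\notin\mathcal L(c)$ | $z^2\in\mathcal L(c)$ |
|---|---|---|
| Bounded advance, $a$ fixed | constant | constant |
| Free advance | constant | unbounded |
| Arbitrary advance | $\Omega(n^{1/(2q+1)})$ | $\Omega(n^{1/(2q+1)})$ |

## V. CONCLUSION

For every admissible cost and each of three type domains, we have determined whether payment-free strategy-proof intersection control can attain a constant ratio. With free advance, quadratic behavior at large scales is the only obstruction. For every other admissible cost, local exchanges of probability between pairs of slots provide exact incentives, and the cost guarantee holds for each realized schedule.

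Our mechanisms collect all reports in advance and treat the intersection as a single resource. The constant in Theorem 1 comes from a compactness argument and has not been optimized. We have not determined whether the additive term $n$ can be removed from the upper bounds. The lower bounds hold with or without it.

## APPENDIX

### A. Proof of Proposition 1

For $M\ge1$, let $h_M(z)=z^2$ if $|z|\le M$ and $h_M(z)=2M|z|-M^2$ otherwise. This is an admissible cost.

We treat both parts together, using $f=c_\lambda$ to measure efficiency and a function $g$ to express incentives. In (i) take $g=f$, and in (ii) take $g=h_{M+1}$. In either case the mechanism is strategy-proof for the cost $g((t_i-d_i)/\lambda)$. A deterministic strategy-proof mechanism for $|z|^p$ makes truthful reporting minimize $|t_i-d_i|$. It is thus strategy-proof for every admissible cost, which justifies the last sentence of (ii).

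*Approximation by a quadratic.* For every $\eta>0$, there are $M\ge2$ and arbitrarily large $\lambda$ such that, for all $z$ and all $|s|\le1$,
$$
\begin{gathered}
|z|\,\mathbf 1\{|z|>M\}\le\eta f(z),\qquad g(z)\le2(M+1)(1+f(z)),\\
g(z-s)-g(z)\le-2sz+s^2+\eta(1+f(z)).
\end{gathered}\tag{10}
$$
In (i), take $\lambda$ along a sequence with $f\to z^2$. Uniform convergence handles $|z|\le M$. For $|z|>M$, convexity gives $f(z)\ge|z|f(M)/M\ge M|z|/2$ once $\lambda$ is large, and (1) gives $|f(z-s)-f(z)|\le K^2f(z)/M$. So a large $M$ suffices.

In (ii), $g(z-s)-g(z)=-2sz+s^2$ for $|z|\le M$. For $|z|>M$, we have $|g(z-s)-g(z)|\le4|z|$ and $|z|\le M^{1-p}f(z)$. Also $g(z)\le2(M+1)|z|$. Again a large $M$ suffices.

Below, $o(1)$ refers to $\lambda\to\infty$ with $\eta$ and $M$ fixed.

*The instance.* Choose $L\in[\lambda^2,\lambda^2+1)$ so that $n=2(L+\lambda)$ is an integer, and put $\theta=\lambda/L=o(1)$. Draw the $d_i$ independently and uniformly from $[-L,L]$. Let $\Delta$ be the supremum distance between their empirical and true distribution functions. Then $\Pr(\sqrt n\,\Delta>u)\le2e^{-2u^2}$ by [14].

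Giving the time $k-n/2$ to the agent with the $k$th smallest desired time causes deviations of at most $\lambda+2L\Delta\le\lambda(1+2\sqrt n\,\Delta)$. By (1), $\mathbb E\,\mathrm{OPT}\le C_0\,n\,c(\lambda)$, where $C_0$ depends only on $K$.

Suppose that the mechanism has constant ratio $\rho$. Pick an agent $I$ uniformly at random, and put $X=d_I/L$ and $Z=(t_I-d_I)/\lambda$. Then
$$
\mathbb Ef(Z)\le A:=\rho(C_0+1).
$$

*Incentives.* Let $u(y)\ge0$ be the expectation of $g((t_I-y)/\lambda)$ when agent $I$ reports $y$, averaged over $I$ and the other reports. An agent with desired time $(1+\theta)d_I$ can report $d_I$. Therefore
$$
\mathbb Eg(Z-X)\ge\mathbb Eu((1+\theta)d_I)\ge\frac{\mathbb Eu(d_I)}{1+\theta}\ge(1-\theta)\,\mathbb Eg(Z).
$$
The middle inequality holds because $(1+\theta)d_I$ is uniform on an interval that contains $[-L,L]$ and is $1+\theta$ times as long. Using (10) and $\mathbb EX^2=1/3$, we get
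$$
\mathbb E[XZ]\le\tfrac16+\tfrac12\eta(1+A)+o(1).\tag{11}
$$

*Capacity.* Let $\varphi=h_L$. Its derivative is $2$-Lipschitz and bounded by $2L$ in absolute value. In particular, the integral of $\varphi$ over the unit interval centered at $t$ is at most $\varphi(t)+1/12$. The unit intervals centered at the $t_i$ have disjoint interiors, so
$$
\sum_i\varphi(t_i)\ge\int_{-n/2}^{n/2}\varphi-\frac n{12}\ge\frac23L^3+2\lambda L^2-\frac n{12}.
$$
On the other hand, $\mathbb E\sum_i\varphi(d_i)=nL^2/3=\frac23L^3+\frac23\lambda L^2$. For $|d|\le L$, we have
$$
\varphi(d+w)-\varphi(d)\le2dw+\min\{w^2,4L|w|\}.
$$
Combining these facts and dividing by $n\lambda L$ gives
$$
\tfrac23-o(1)\le2\,\mathbb E[XZ]+\mathbb E\min\{\theta Z^2,4|Z|\}\le2\,\mathbb E[XZ]+\theta M^2+4\eta A.
$$
Thus $\mathbb E[XZ]\ge\frac13-2\eta A-o(1)$. Since $A$ does not depend on $\eta$, this contradicts (11) for small $\eta$ and large $\lambda$. $\square$

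### B. Proof of Proposition 2

Let $n$ be large, let $m$ be the largest integer with $m\,c(m^2)\le n$, and put $L=m^2$. By convexity and (1),
$$
m^3\le n=O(m\,c(L)),\qquad m=\Omega(n^{1/(2q+1)}).
$$
We may thus assume that $m\ge4$ and $n-m-L\ge\max\{L,n/2\}$.

Place one desired time at each of the integers $-L+1,\dots,n-m-L$, and $m$ extra desired times at $0$. Call the agents at $1,\dots,L$ *candidates*. Independently with probability $2/m$, each candidate is *flexible* and has $e_i=-L-m$. All other agents have $e_i=d_i$.

Suppose that at least $m$ candidates are flexible. Send $m$ of them to $-L-m+1,\dots,-L$, the extra agents to $1,\dots,m$, and the remaining candidates, in order, to $m+1,\dots,L$. Give everyone else his/her desired time. This respects all earliest times and costs at most $m\,c(3L)+L\,c(m)=O(n)$.

By Chernoff's bound, fewer than $m$ candidates are flexible with probability at most $e^{-m/4}$. In that event, FCFS on the desired times costs at most $n\,c(m)$. Hence $\mathbb E\,\mathrm{OPT}=O(n)$.

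Now take a strategy-proof mechanism with finite ratio. It respects the earliest times almost surely. Let $J$ be the number of agents with $t_i<-L+1$. These agents are flexible candidates, and each has cost at least $c(L)$.

If $J\le m/2$, the sorted times of the other $n-J$ agents are at least $-L+1,\dots,-L+n-J$, respectively. Their desired times sum to at most $\sum_{k=-L+1}^{n-m-L}k$. Their total deviation is therefore at least $(m-J)(n-m-L)\ge mn/4$. By Jensen's inequality, the total cost is at least $n\,c(m/4)\ge mn/4$. So the ratio is $\Omega(m)$ if $\Pr(J\le m/2)\ge1/2$.

Otherwise $\mathbb EJ\ge m/4$. Let $u_i$ be the expected cost of candidate $i$ conditional on being flexible. Then
$$
\frac2m\sum_iu_i\ge c(L)\,\mathbb EJ\ge\frac{m\,c(L)}4.
$$
A flexible candidate can report $e_i=d_i$, and then has the same expected cost as if he/she were inflexible. By strategy-proofness and the independence of the types, the expected cost of candidate $i$ conditional on being inflexible is also at least $u_i$. The expected total cost is thus at least $\sum_iu_i\ge m^2c(L)/8=\Omega(mn)$, and the ratio is again $\Omega(m)$. $\square$

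### C. Proof of Lemma 1

Put $\varepsilon=\gamma^2$ and relabel the agents so that $d_1\le\dots\le d_n$. Part (i) holds because $R$ is $\varepsilon$-Lipschitz and $R(d_i;d)\ge|\delta_i|$.

If $\delta_k>0$, optimality of $x$ implies that $x_k$ cannot be decreased. Hence
$$
\delta_k>0\ \Longrightarrow\ k>1,\quad x_{k-1}=x_k-1,\quad\delta_{k-1}\ge\delta_k-1.\tag{12}
$$
The reflected statement holds when $\delta_k<0$.

*(ii)* The sequence $x_k-k$ is the least-squares nondecreasing fit to $d_k-k$. The max–min formula for isotonic regression [15] states that
$$
x_k=\max_{1\le j\le k}\ \min_{k\le l\le n}\ \frac1{l-j+1}\sum_{r=j}^{l}(d_r+k-r).
$$
Mark the quantities of the sorted profile $d_{-i}$ with a bar. We have $d_k\le\bar d_k\le d_{k+1}$. The formula is monotone in the data, deleting a choice of $l$ cannot decrease it, and deleting a choice of $j$ cannot increase it. Therefore $x_k\le\bar x_k\le x_{k+1}$.

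Consider an agent in either profile with desired time $d^*$, allocated time $x^*$, and $x^*-d^*>1$. We claim that the other profile has an agent with desired time at most $d^*$ and allocated time at least $x^*-1$. This follows from (12):

- For agent $k$ of the full profile, $\bar d_{k-1}\le d_k$ and $\bar x_{k-1}\ge x_{k-1}=x_k-1$.
- For agent $k$ of the reduced profile, $d_k\le\bar d_k$ and $x_k\ge\bar x_{k-1}=\bar x_k-1$.

Since $\varepsilon\le1$, the term of the second agent in (3) is, at every $y$, at least that of the first agent minus one. Displacements below $-1$ are handled by reflection, and all remaining terms are at most one. Hence $|R(y;d)-R(y;d_{-i})|\le1$. This proves (ii), because $1/\gamma\le\gamma H$.

*(iii)* By convexity, sorting $t$ does not increase $\sum_k\Phi(t_k-d_k)$, so we assume that $t$ is increasing. Split the indices into maximal blocks within which $x_{k+1}=x_k+1$. A prefix of a block can be moved slightly earlier, and a whole block can be moved either way. By optimality, the prefix sums of $\delta$ in a block are nonpositive, and the sum over the block is zero.

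The sequence $y_k=t_k-x_k$ is nondecreasing on each block. Summation by parts thus gives $\sum_k\Phi'(y_k)\delta_k\ge0$, and
$$
\sum_k\Phi(t_k-d_k)=\sum_k\Phi(y_k+\delta_k)\ge\sum_k\Phi(y_k).
$$
Since $2\Phi(\delta_k/2)\le\Phi(y_k+\delta_k)+\Phi(y_k)$, we obtain
$$
\sum_k\Phi(\delta_k/2)\le\sum_k\Phi(t_k-d_k).\tag{13}
$$

Next, let $j$ attain the maximum defining $R(d_k;d)$. Then $|\delta_j|\ge|\delta_k|$, so $|d_k-d_j|\ge|k-j|-2|\delta_j|$. It follows that
$$
R(d_k;d)\le2|\delta_j|-\varepsilon|k-j|.
$$
If $R(d_k;d)>2r$ with $r\ge0$, then $|k-j|<2(|\delta_j|-r)/\varepsilon$. By (12) or its reflection, $j$ belongs to a run of at least $|\delta_j|-r$ consecutive indices with $|\delta|>r$. A maximal such run of length $\ell$ therefore accounts for at most $(1+4/\varepsilon)\ell$ indices $k$. Consequently,
$$
\#\{k:R(d_k;d)>2r\}\le(1+4/\varepsilon)\,\#\{k:|\delta_k|>r\}.
$$
Integrating with respect to $d\Phi(r/2)$ and applying (13) proves (iii). $\square$

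### D. Proof of Lemma 2

Fix the other reports, and hence the function $D_i$. Let the true desired time be $y$ and the report be $d$. Write $D=D_i(d)$, $\beta=\beta_i(d)$, $\ell=|y-d|$, and $\nu=\ell/D$. Note that $D\ge\gamma^{-2}$. Truthful reporting costs $F(D_i(y))$, so we must show that the time $t$ obtained by reporting $d$ satisfies $\mathbb Ec(t-y)\ge F(D_i(y))$. In this proof, implied constants depend only on $K$.

By convexity, $c(t-y)-c(t-d)+(y-d)c'(t-d)\ge0$. The law of $t-d$ dominates one quarter of the uniform law on $[-D/2,D/2]$, under which $c'$ has mean zero. With (6), this gives
$$
\mathbb Ec(t-y)\ge F(D)+\beta F'(D)(y-d)+\tfrac14B(\ell),
$$
where
$$
B(\ell)=\frac1D\int_{-D/2}^{D/2}\big(c(z-\ell)-c(z)\big)\,dz.
$$
It suffices to prove that
$$
G:=F(D_i(y))-F(D)-\beta F'(D)(y-d)\le\tfrac14B(\ell).\tag{14}
$$

For $0\le\ell\le D/2$, convexity gives
$$
B'(\ell)=\frac{c(D/2+\ell)-c(D/2-\ell)}D\ge\frac{2\ell\,c(D/2)}{D^2}.
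$$
Since $B$ is convex with $B(0)=0$, and $c(D/2)\ge c(D)/K$, it follows for all $\ell\ge0$ that
$$
B(\ell)\ge\frac{c(D)}{2K}\min\{\nu^2,\nu\}.\tag{15}
$$
Jensen's inequality also gives $B(\ell)\ge c(\ell)-c(D)$. Hence $c(\ell)\le(1+2K)B(\ell)$ when $\nu\ge1$.

The function $F$ satisfies $0\le F\le c$ and $F'(z)=(c(z)-F(z))/z\in[0,c(z)/z]$. Its derivative is locally Lipschitz, with $F''(z)\le c'(z)/z\le Kc(z)/z^2$ for almost every $z\ge1$.

*Case $\nu\le\gamma^{-1/2}$.* Insert the minimizer for $d$ into the expression (4) for $y$. By (5),
$$
D_i(y)\le D(1+\theta),\qquad\theta:=\beta(y-d)/D+2\gamma\nu^2.
$$
Here $-1/2\le\theta\le3$ and $\theta^2=O(\gamma\nu^2)$. Monotonicity of $F$ and Taylor's formula on $[D/2,4D]$ give
$$
G\le2\gamma\nu^2DF'(D)+O(\theta^2c(D))=O(\gamma\nu^2c(D)).
$$
Since $\gamma\nu^2\le\sqrt\gamma\min\{\nu^2,\nu\}$, (15) gives $G\le O(\sqrt\gamma)B(\ell)$.

*Case $\nu>\gamma^{-1/2}$.* By (5) and the Lipschitz property,
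$$
D_i(y)\le H_i(y)\le2D+\gamma\ell\le3\sqrt\gamma\,\ell.
$$
Thus $F(D_i(y))\le3\sqrt\gamma\,c(\ell)$. Also $|\beta F'(D)|\ell\le2\gamma\nu\,c(D)\le2\gamma\,c(\ell)$. So $G\le5\sqrt\gamma\,(1+2K)B(\ell)$.

In both cases, (14) holds for sufficiently small $\gamma$. $\square$

### E. Proof of Lemma 3

Work with locally integrable functions modulo constants, and let
$$
W_\tau=\operatorname{span}\{g(\cdot-\tau),\,g'(\cdot-\tau)\},\qquad\tau\in\mathbb R.
$$
The function $g$ is even and nonconstant, and $g'$ is nonzero and odd almost everywhere. Hence each $W_\tau$ is a plane. Suppose that the five functions are dependent for every $\tau>0$. By translation, any two of these planes share a nonzero vector.

We claim that either all the planes lie in a space of dimension at most three, or their common intersection is a line. This is clear if they all coincide. Otherwise, take two distinct planes, meeting in a line $\ell$ and spanning a three-dimensional space $V$. If every plane contains $\ell$, we are done. A plane that does not contain $\ell$ meets the two chosen planes in distinct lines, and so lies in $V$. If one such plane exists, every plane containing $\ell$ meets it in a line other than $\ell$, and so also lies in $V$. This proves the claim.

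We use the following classical fact [16]. A finite-dimensional translation-invariant space of distributions on $\mathbb R$ is closed under differentiation. Its complexification therefore has a basis $z^je^{\omega z}$, $0\le j<m_\omega$, with $\omega$ ranging over a finite set. Our spaces are real and consist of functions of polynomial growth. So their nonzero exponents $\omega$ are purely imaginary and occur in conjugate pairs.

Suppose first that $\bigcap_\tau W_\tau$ is a line. Restoring the constants gives a two-dimensional translation-invariant space containing $1$, which must be $\operatorname{span}\{1,z\}$. Hence $b_1g+b_2g'=z+b_0$ for some constants. Taking odd parts gives $b_2g'=z$. Since $g(0)=0$ and $g(1)=1$, we get $g(z)=z^2$.

Suppose instead that $\sum_\tau W_\tau$ has dimension at most three. Restoring the constants gives a translation-invariant space of dimension at most four that contains $1$ and $g$. If it has a nonzero exponent, it lies in $\operatorname{span}\{1,z,\cos bz,\sin bz\}$ for some $b\neq0$. The even functions in this space are bounded, whereas $g$ is not. So $g$ is an even polynomial of degree at most three, and again $g(z)=z^2$.

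Both cases contradict the hypothesis. $\square$

### F. Proof of Lemma 4

Fix $g\in\mathcal L(c)$ and take $\tau$ from Lemma 3. By independence, there are five smooth compactly supported test functions whose matrix of integrals against the five functions of that lemma is invertible. After integration by parts, the entries depend continuously on $g$ under locally uniform convergence. The inverse is therefore uniformly bounded on a neighborhood of $g$. On this neighborhood, linear combinations of the test functions solve the analogue of (7), with coefficients that are linear in $\alpha$ and of size $O(|\alpha|)$.

Finitely many such neighborhoods cover the compact set $\mathcal L(c)$. Their union contains $c_\mu$ for all large $\mu$, since otherwise a large-scale limit would lie outside it. Using the first neighborhood that contains $c_\mu$, we obtain solutions $\tilde\psi_{\mu,\alpha}$ of (7) at scale $\mu$. They are $O(|\alpha|)$-Lipschitz, and their shifts $\tilde\tau$ come from a finite set. Choose $A\ge1$ so that all the supports and shifts lie in $[-A/4,A/4]$.

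For $\lambda=A\mu$, we have $c_\lambda(z)=c_\mu(Az)/c_\mu(A)$ and $1\le c_\mu(A)\le KA^q$. Define
$$
\psi_{\lambda,\alpha}(z)=c_\mu(A)\,\tilde\psi_{\mu,(A\alpha_1,\alpha_2)}(Az),\qquad\tau(\lambda)=\tilde\tau/A.
$$
A change of variables gives (7), and the support and Lipschitz bounds follow from those of $\tilde\psi$. $\square$

### G. Proof of Lemma 5

Implied constants depend only on $K$, $\Lambda$, and $T$, and not on $\gamma$, $n$, or the reports. Recall that $H$ is $\gamma$-Lipschitz and $1/H\le\gamma^2$. By (1), the functions $v_\lambda$ are uniformly bounded on $[-2,2]$.

For each $\tau\in T$, the quantity $s+\tau H(s)$ increases by at least $1/2$ when $s$ increases by one. Hence each integer is the partner of at most $2|T|$ occupied slots.

Fix agent-$i$ and write $s=s_i$, $\lambda=H(s)$, $D=D_i(d_i)$, and $\beta=\beta_i(d_i)$. Lemma 1 and (5) give
$$
|s-d_i|=O(\gamma\lambda),\qquad D=(1+O(\gamma))\lambda.\tag{16}
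$$
For a finitely supported $p:\mathbb Z\to\mathbb R$, let $\bar p$ be the step function equal to $p(k)$ on $[k-1/2,k+1/2)$. Define the linear map
$$
m_i(p)=\int\bar p(t)\,v_\lambda\Big(\frac{t-d_i}\lambda\Big)\,dt.
$$
In Step 4, $t_i$ is to have density $\bar p_s$. Thus (6) is the equation
$$
m_i(p_s)=b_i:=\frac{\big(F(D),\,-\lambda\beta F'(D)\big)}{c(\lambda)}.\tag{17}
$$
We estimate the contributions of the three terms in (8).

*The spreading term.* The row $P(s,\cdot)$ is a probability vector supported on $|k-s|\le\lambda$. Its entries equal $(1+O(\gamma))/(2\lambda)$ for $0<|k-s|\le(1-2\gamma)\lambda$. In the variable $z=(t-d_i)/\lambda$, the corresponding density is therefore supported in $[-2,2]$, and is within $O(\gamma)$ in $L^1$ of the uniform density on $[-1,1]$. The integral of $v_\lambda$ against the latter is $(F(\lambda)/c(\lambda),0)$. By (16), $|\beta|\le2\gamma$, and $0\le F'(z)\le c(z)/z$, we get
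$$
m_i(P(s,\cdot))=b_i+O(\gamma).\tag{18}
$$

*The agent's own exchange.* By (16) and the Lipschitz bound,
$$
\lambda\,\bar\xi_s(d_i+\lambda z)=\psi_{\lambda,\alpha_s}(z)+O(\gamma|\alpha_s|),
$$
and both functions vanish outside $[-1,1]$. The second identity in (7) gives
$$
m_i(\xi_s)=\alpha_s+O(\gamma|\alpha_s|).\tag{19}
$$

*Exchanges in which $s$ is the partner.* Let $\pi(s')=s$, $\lambda'=H(s')$, and $\tau=\tau(\lambda')$. Then $\lambda'=(1+O(\gamma))\lambda$ and $d_i=s'+\tau\lambda'+O(\gamma\lambda')$. Hence
$$
\lambda'\,\bar\xi_{s'}(d_i+\lambda'z)=\psi_{\lambda',\alpha_{s'}}(z+\tau)+O(\gamma|\alpha_{s'}|),
$$
and again both functions vanish outside $[-1,1]$. By the third identity in (7), the main term integrates to zero against $v_{\lambda'}(z)$. Replacing $\lambda'$ by $\lambda$ in $v_{\lambda'}((t-d_i)/\lambda')$ only multiplies each coordinate by a bounded factor that does not depend on $t$. Therefore
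$$
m_i(\xi_{s'})=O(\gamma|\alpha_{s'}|).\tag{20}
$$

*Solving the equations.* Process the occupied slots in increasing order. Since $\pi(s')>s'$, the only unknown in (17) is then $\alpha_s$, and later choices do not change row $s$. By (19), the coefficient matrix is within $O(\gamma)$ of the identity, so it is invertible for small $\gamma$. By (18), (20), and the bound on the number of partners,
$$
|\alpha_s|\le C_1\gamma\Big(1+\max_{s'<s}|\alpha_{s'}|\Big)
$$
for a constant $C_1$, where an empty maximum is zero. If $2C_1\gamma\le1$, induction gives $|\alpha_s|\le2C_1\gamma$ for all occupied $s$.

*Feasibility.* Let $s$ be any integer, occupied or not. The corrections to row $s$ in (8) are supported on $|k-s|\le(1/2+O(\gamma))H(s)$, and their sum has entries $O(\gamma/H(s))$. For $|k-s|\le3H(s)/4$, we have $P(s,k)\ge(1/2-O(\gamma))/H(s)$. For small $\gamma$, it follows that $p_s\ge0$ everywhere and
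$$
p_s(k)\ge\frac1{3H(s)}\qquad\text{for }|k-s|\le\tfrac34H(s).\tag{21}
$$
Each row sums to one by the first identity in (7). Each column sums to one because every $\xi_s$ is added once and subtracted once.

The $n$ occupied rows thus form a finitely supported nonnegative matrix with row sums one and column sums at most one. By the Birkhoff–von Neumann theorem, such a matrix is a convex combination of assignments of distinct columns to the rows. A greedy decomposition in a fixed order of assignments gives a measurable implementation of Step 4.

The density condition of Lemma 2 follows from (16) and (21), and (6) is (17). Finally, by Lemma 1(i),
$$
|t_i-d_i|\le H(s_i)+\tfrac12+|s_i-d_i|\le2H(d_i).\qquad\square
$$

### H. Proof of Proposition 3

The mechanism uses only the reported earliest times $\hat e_i$. Order the agents by $\hat e_i$, breaking ties by index. Let $\sigma$ be the FCFS schedule, in which each agent receives the larger of $\hat e_i$ and the preceding time plus one.

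Choose an agent $j$ uniformly at random, and let $t_j$ be $\hat e_j$ or $\hat e_j+2a$ with equal probability. For $i\ne j$, put
$$
t_i=\sigma_i+a+2\cdot\mathbf 1\{\sigma_i+a>t_j-1\}.
$$
This is a schedule, and it respects all reported earliest times.

A report $\hat e_i<e_i$ leads to an infinite cost with positive probability. Consider reports $\hat e_i\ge e_i$, and condition on $j$.

- If $j\ne i$, then $t_j$ does not depend on $\hat e_i$, and both $\sigma_i$ and $t_i$ are nondecreasing in $\hat e_i$. Since $t_i\ge e_i+a\ge d_i$, the cost is nondecreasing as well.
- If $j=i$, the expected cost is $\frac12\big(c(\hat e_i-d_i)+c(\hat e_i+2a-d_i)\big)$. This is convex in $\hat e_i$ and symmetric about $d_i-a\le e_i$, so it is nondecreasing for $\hat e_i\ge e_i$.

Thus the mechanism is strategy-proof.

Under truthful reports, $\sigma$ minimizes $\sum_ic(t_i-e_i)$ among schedules with $t\ge e$. Indeed, rearranging such a schedule into the order of the $e_i$ preserves $t\ge e$ and does not increase the sum, and $\sigma$ is coordinatewise earliest in that order. For an optimal schedule $t^*$, it follows that
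$$
\sum_ic(\sigma_i-e_i)\le\sum_ic(|t_i^*-d_i|+a).
$$
Every realization satisfies $|t_i-d_i|\le\sigma_i-e_i+2a+2$. The cost bound now follows from $c(u+w)\le K(c(u)+c(w)+1)$ for $u,w\ge0$. $\square$
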